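\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\def \EE {\mathbb{E}}
\def \RR {\mathbb{R}}
\def \e  {\epsilon}
\def \X  {\mathcal{X}}
\def \P  {\mathcal{P}}
\def \N  {\mathcal{N}}
\def \F  {\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Smooth Statistics That Obey the Shao--Tu Formula for the Accuracy of the Jackknife Variance Estimator Are Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if the asymptotic variance of the jackknife variance estimator equals the variance of the squared influence function at every distribution, and the functional is infinitely differentiable, then the statistic is a sample mean. The result is not a local one: the log odds ratio and the difference of two group means obey the same formula wherever they are defined. It becomes local for functions of the means of continuous variables on a connected sample space.
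\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent observations from a law $p$ on a space $\X$, let $\e_n$ be their empirical measure, and let $\e_{ni}$ be the empirical measure of the sample with $x_i$ left out. A real functional $T(p)$ is estimated by $T(\e_n)$. The {\it pseudovalues} of this statistic and its {\it jackknife variance estimator} are
\[
 Q_{ni}\ =\ nT(\e_n)-(n-1)T(\e_{ni}),\qquad
 v_{jack}\ =\ \frac1{n-1}\sum_{i=1}^n\big(Q_{ni}-\overline{Q_n}\big)^2 .
\]
For regular functionals $v_{jack}$ converges to $\sigma^2=\EE_p\phi_p^2$, where $\phi_p$ is the influence function of $T$ at $p$.

Tukey [Tuk58] proposed treating the pseudovalues as an iid sample. If they were iid copies of $T(p)+\phi_p(x_1)$, their sample variance would have asymptotic variance $\Var\phi_p^2$. Shao and Tu [ST95, Section 2.2.3] put this forward as the asymptotic variance of $v_{jack}$ for regular functionals.

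\begin{definition}
The {\bf Shao--Tu formula} holds for $T$ at $p$ if $n^{1/2}(v_{jack}-\sigma^2)$ converges in law to $\N(0,\Var\phi_p^2)$ when the data are iid $p$.
\end{definition}

The formula holds for linear functionals $T(p)=\int f\,dp$. Gottlieb [Got01] showed that it can fail for functions of the mean and for trimmed L-statistics, and doubted that any nonlinear functional satisfies the differentiability hypothesis from which it had been derived. We ask about the conclusion instead of the hypothesis: {\it for which functionals is the formula true?}

The correct asymptotic variance is known in many cases. Beran [Ber84] found it for functionals with a second derivative. For L-statistics it also follows from the work of Gardiner and Sen [GS79] and the equivalence of $v_{jack}$ with the infinitesimal jackknife [Got03]. A related second-order correction arises in regression on pseudovalues [OPP17]. These results do not answer our question, because the correction is the sum of a variance and a covariance, and the two can cancel. We shall see that they cancel identically for some very familiar nonlinear statistics. We know of no earlier attempt to determine when this happens.

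Our main result, Proposition~\ref{main}, is that {\it a smooth statistic that obeys the Shao--Tu formula at every finitely supported $p$ is a sample mean}. Smoothness here means only that $T$ is $C^\infty$ on the closed simplex of laws carried by each finite set. One consequence concerns any rule that computes the asymptotic variance of $v_{jack}$ from the law of $\phi_p$, which is the limiting law of the centered pseudovalues. If such a rule is right for all sample means, it must be the Shao--Tu formula. It is therefore wrong, at some $p$, for every other smooth statistic.

Section~\ref{second} turns the formula into a fully nonlinear partial differential equation and exhibits nonlinear solutions that are singular on the boundary of the simplex. Sections~\ref{smooth} and \ref{uc} prove the main result by unique continuation from the boundary. Sections~\ref{means} and \ref{trim} return to functions of the mean and trimmed L-statistics, where much less smoothness is needed and the formula can be shown to fail on a dense set of distributions.

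Throughout, $C$ and $K$ denote constants whose values may change from line to line.

\section{Using the second derivative to compare the two variances}
\label{second}

We begin with a version of the known limit theorem (cf.\ [Ber84], [Got01]). Let $F:\X\longrightarrow\RR^d$ have mean $m$ and covariance matrix $\Sigma$ under $p$, and let $T(p)=g(\EE_pF)$. Set
\begin{equation}\label{phiu}
 \phi_p\ =\ (F-m)\cdot\nabla g(m),\qquad
 u_p\ =\ (F-m)\cdot\nabla^2g(m)\,\Sigma\,\nabla g(m).
\end{equation}

\begin{proposition}\label{clt}
If $\EE_p|F|^4<\infty$ and $g$ is $C^2$ near $m$, then $\sigma^2$ has influence function $\phi_p^2-\sigma^2+2u_p$, and
\[
 v_{jack}-\sigma^2\ =\ \frac1n\sum_{i=1}^n\big(\phi_p^2-\sigma^2+2u_p\big)(x_i)\ +\ o_P(n^{-1/2}).
\]
The Shao--Tu formula holds at $p$ if and only if
\begin{equation}\label{J}
 J(p)\ :=\ \EE_p\big[u_p(u_p+\phi_p^2)\big]\ =\ 0 .
\end{equation}
\end{proposition}

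\noindent{\bf Proof}:\qquad Let $m_n$ and $\Sigma_n$ be the mean and covariance of $F$ under $\e_n$. Deleting $x_i$ moves the mean by $-(F(x_i)-m_n)/(n-1)$, which almost surely tends to $0$ uniformly in $i$. By Taylor's theorem,
\[
 Q_{ni}-T(\e_n)\ =\ (F(x_i)-m_n)\cdot\nabla g(m_n)+O\big(|F(x_i)-m_n|^2/n\big).
\]
Hence $v_{jack}=\nabla g(m_n)\cdot\Sigma_n\nabla g(m_n)+O(1/n)$ almost surely, and the leading term is the plug-in estimate of $\sigma^2$. The influence functions of $\Sigma$ and $\nabla g(m)$ are $(F-m)(F-m)^{tr}-\Sigma$ and $\nabla^2g(m)(F-m)$, so the delta method gives the expansion. Finally, $\EE_pu_p=0$, so $\Var(\phi_p^2+2u_p)=\Var\phi_p^2+4J(p)$. \hfill$\square$

\medskip
This covers all $C^2$ functionals on the simplex $\P(S)$ of laws on a finite set $S$: take $F$ to be the vector of indicators of the points. We always extend such a functional to the cone $[0,\infty)^S\setminus\{0\}$ so that it is homogeneous of degree one, and denote its partial derivatives by subscripts. On $\P(S)$, Euler's relation and (\ref{phiu}) give
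\begin{equation}\label{finite}
 \sum_jT_{ij}p_j=0,\qquad \phi_p(i)=T_i-T,\qquad u_p(i)=\sum_jT_{ij}\,p_j\,\phi_p(j).
\end{equation}

The obvious way to satisfy (\ref{J}) is to have $u_p=0$. This says that $v_{jack}$ is within $o_P(n^{-1/2})$ of the sample variance of the $\phi_p(x_i)$. It cannot happen on an open set unless $T$ is linear there.

\begin{proposition}\label{strong}
If $T$ is $C^3$ and $u_p=0$ throughout a connected open subset of the interior of $\P(S)$, then $T$ is linear on that subset.
\end{proposition}

\noindent{\bf Proof}:\qquad By (\ref{finite}) and homogeneity, $\sum_jT_{ij}p_jT_j=0$ on an open cone. Differentiating in $p_k$ gives
\[
 \sum_jT_{ijk}p_jT_j\ +\ \sum_jT_{ij}p_jT_{jk}\ +\ T_{ik}T_k\ =\ 0 .
\]
Both sums are symmetric in $i$ and $k$, so $T_{ik}(T_k-T_i)=0$. If $T_{ik}(p)\ne0$, then $T_k=T_i$ near $p$, whence $T_{ik}(p)=T_{ii}(p)$. Thus the nonzero entries in any row of the Hessian are all equal. Since $\sum_kT_{ik}p_k=0$, there are none. \hfill$\square$

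\medskip
Equation (\ref{J}) itself has no such local rigidity. Let $A_1,\ldots,A_r$ be disjoint events of positive probability, let $f$ have a finite fourth moment, and consider
\begin{equation}\label{examples}
 T(p)=\sum_ac_a\log p(A_a)\quad\Big(\sum_ac_a=0\Big)
 \qquad\hbox{and}\qquad
 T(p)=\sum_ac_a\,\EE_p[f\,|\,A_a].
\end{equation}
These include the log odds ratio and the difference of two group means. Their influence functions vanish off $\bigcup A_a$, and on $A_a$ they equal $c_a/p(A_a)$ and $c_a(f-\EE_p[f|A_a])/p(A_a)$, respectively. Therefore
\[
 \sigma^2=\sum_a\frac{c_a^2}{p(A_a)}\qquad\hbox{and}\qquad
 \sigma^2=\sum_a\frac{c_a^2\Var(f\,|\,A_a)}{p(A_a)} .
\]
Differentiating, we find in both cases that $\sigma^2$ has influence function $(I-2\Pi)(\phi_p^2-\sigma^2)$, where $\Pi$ is conditional expectation given the events $A_a$. But $I-2\Pi$ is an isometry of $L^2(p)$. {\it So the functionals (\ref{examples}) obey the Shao--Tu formula at every such $p$.} On a finite sample space both are analytic in the interior of the simplex, and the second is bounded. A proof of linearity has to use smoothness at the boundary.

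On two points this is easy. Write $T=g(s)$, where $s$ is the mass of one of the points, and put $w=s(1-s)$. Then (\ref{phiu}) gives
\begin{equation}\label{twopoint}
 J\ =\ w^2\,(g')^2\,g''\,(wg')' .
\end{equation}

\begin{lemma}\label{edge}
If $g\in C^2[0,1]$ and (\ref{twopoint}) vanishes identically, then $g''=0$.
\end{lemma}

\noindent{\bf Proof}:\qquad Let $I$ be a component of $\{s\in(0,1):g''(s)\neq0\}$. Since $g'$ has at most one zero in $I$, we have $g'=c/w$ on $I$ for some $c\ne0$. An endpoint of $I$ in $(0,1)$ must be a zero of $g''=-cw'/w^2$, so it equals $1/2$. Hence $0$ or $1$ is an endpoint of $I$, and $g'$ is unbounded, a contradiction. \hfill$\square$

\section{Smooth functionals}
\label{smooth}

\begin{definition}
A functional $T$ is {\bf smooth} if its restriction to $\P(S)$ is $C^\infty$ up to the boundary for every finite $S\subset\X$.
\end{definition}

No regularity in $x$ is required. Examples are von Mises functionals $\int h\,dp^{\otimes k}$ with arbitrary kernels, $C^\infty$ functions of finitely many means, and L-functionals with weight functions in $C^\infty[0,1]$.

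\begin{proposition}\label{main}
A smooth functional $T$ obeys the Shao--Tu formula at every finitely supported $p$ if and only if there is a function $f$ such that $T(p)=\int f\,dp$ for every such $p$. In that case $T(\e_n)=\frac1n\sum f(x_i)$ for all samples.
\end{proposition}

The proof uses two uniqueness lemmas, which we state now and prove in Section~\ref{uc}. Let $f$ be a real function on a finite set $A$. On the cone over $\P(A)$ define
\[
 \mu\ =\ \frac{\sum_if_ip_i}{\sum_ip_i},\qquad
 D_k\ =\ \sum_{i\in A}f_i^k\,p_i\frac{\partial}{\partial p_i},
\]
and for $c=(c_1,c_2,c_3)\in\RR^3$ define
\[
 L_c\ =\ (D_1+c_1)(D_2+c_2)-(D_3+c_3)-2\mu\big\{(D_1+c_1)^2-(D_2+c_2)\big\}.
\]
Let $|G|_2$ denote the pointwise sum of the absolute values of the derivatives of $G$ of orders $0$, $1$ and $2$. Call $G$ {\it admissible} on $A$ if it is $C^\infty$ on the cone $[0,\infty)^A\setminus\{0\}$, homogeneous of some degree, and satisfies
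\begin{equation}\label{admissible}
 |L_cG|\ \le\ C\,|G|_2^2\qquad\hbox{on }\P(A)
\end{equation}
for some $c$ and $C$. Call a function {\it flat} on a set if it vanishes there together with all its derivatives.

\begin{lemma}\label{two}
Suppose $f$ takes exactly two values on $A$, and $B$ is one of its level sets. An admissible $G$ that is flat on $\P(B)$ is identically zero.
\end{lemma}

\begin{lemma}\label{three}
Suppose $f$ takes at least three values on $A$. An admissible $G$ that is flat on the boundary of $\P(A)$ is identically zero.
\end{lemma}

\noindent{\bf Proof of Proposition~\ref{main}}:\qquad Linear functionals have $u_p=0$. For the converse we show, by induction on $|S|$, that a $C^\infty$ solution of (\ref{J}) on $\P(S)$ is linear. By Lemma~\ref{edge} we may suppose that $|S|\ge3$ and that $T$ is linear on every proper face. Let $f_i$ be the value of $T$ at the vertex $i$ and set
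\[
 H(p)\ =\ T(p)-\sum_if_ip_i .
\]
Then $H$ vanishes on the boundary. We first dispose of the case of constant $f$. In the remaining case we show that $H$ is flat on one face, and then on all of them.

If $f$ is constant, then $T$ is constant on the boundary. So it has an interior critical point, where $\sigma^2=0$. By (\ref{J}), the influence function $\xi$ of $\sigma^2$ satisfies
\[
 \sum_ip_i\,\xi(i)^2\ =\ \Var\phi_p^2\ \le\ \sigma^4/\min_ip_i .
\]
Thus $|\nabla\sigma^2|\le C\sigma^2$ on compact subsets of the interior. Gronwall's inequality along segments gives $\sigma^2\equiv0$, and $T$ is constant.

Now let $f$ be nonconstant. The sets on which it is least and greatest are disjoint, so one of them omits at least two points. Replacing $T$ by $\pm T$ plus a constant, we may assume that
\[
 f\ge0,\qquad B_0:=\{f=0\}\ne\emptyset,\qquad |S\setminus B_0|\ge2 .
\]

{\it A differential inequality.} Put $h_i=H_i-H$ and $\rho_i=\sum_jp_j|H_{ij}|$. On $\P(S)$ we have $\phi_p(i)=f_i-\mu+h_i$, which is bounded, and so $|u_p(i)|\le C\rho_i$. Equation (\ref{J}) reads
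\[
 \sum_ip_i\,u_p(i)^2\ +\ \sum_{i,j}p_ip_jH_{ij}\,\phi_p(i)^2\phi_p(j)\ =\ 0 .
\]
Replacing $\phi_p$ by $f-\mu$ changes the double sum by at most $C\sum p_i|h_i|\rho_i$. Since $\sum_jH_{ij}p_j=0$, the new double sum is
\[
 \sum_{i,j}p_ip_jH_{ij}(f_i^2-2\mu f_i)f_j\ =\ \big\{D_1D_2-D_3-2\mu(D_1^2-D_2)\big\}H\ =\ L_0H .
\]
It follows that
\begin{equation}\label{ineq}
 |L_0H|\ \le\ C\Big\{H^2+\sum_ip_i\big(H_i^2+\rho_i^2\big)\Big\}
\end{equation}
on $\P(S)$, and by homogeneity wherever $1\le\sum p_i\le2$.

{\it Taylor coefficients along a face.} Let $A\subset S$ be nonempty, and suppose $H$ is not flat on $\P(A)$. Write $p=(q,y)$, where $q$ holds the coordinates in $A$ and $y$ the others. Let $\sum_\alpha y^\alpha G_\alpha(q)$ be the Taylor series of $H$ in $y$. Choose $G=G_\alpha\not\equiv0$ with $m=|\alpha|$ as small as possible. The function $G$ is smooth and homogeneous of degree $1-m$. It is flat on every face of $\P(A)$ on which $H$ is flat. Since $H=0$ whenever some $y_j=0$, we have $m\ge|S\setminus A|$. We claim that
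\begin{equation}\label{claim}
 \hbox{$G$ is admissible on $A$ with }c_k=\sum_{j\notin A}\alpha_jf_j^k,
 \quad\hbox{and}\quad L_cG=0\hbox{ if }m\ge2 .
\end{equation}

If $m=0$, then $A=S$ and $G=H$, and the claim follows from (\ref{ineq}). Let $m\ge1$ and $q\in\P(A)$. Because $D_ky^\alpha=c_ky^\alpha$ and $\mu(q,y)=\mu(q,0)+O(|y|)$, the function $L_0H$ is a homogeneous polynomial of degree $m$ in $y$ plus $O(|y|^{m+1})$. The coefficient of $y^\alpha$ in this polynomial is $L_cG(q)$. On the other side of (\ref{ineq}), $H=O(|y|^m)$, while $H_i$ and $\rho_i$ are $O(|y|^m)$ for $i\in A$ and $O(|y|^{m-1})$ for $i\notin A$. The latter terms carry the factor $p_i=y_i$, so the right side is $O(|y|^{2m-1})$.

If $m\ge2$, the polynomial must therefore vanish. If $m=1$, then $y$ is a single variable. Dividing (\ref{ineq}) by $y$ and letting $y\rightarrow0$ gives
\[
 |L_cG|\ \le\ C\Big\{G^2+\Big(\sum_{i\in A}q_i\,|\partial G/\partial q_i|\Big)^2\Big\}.
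\]
This proves (\ref{claim}).

{\it Propagation of flatness.} Suppose $H$ is not flat on $\P(B_0)$, and take $A=B_0$ in (\ref{claim}). Then $m\ge2$, and $L_c$ is multiplication by $c_1c_2-c_3$ because $f=0$ on $A$. List the positive numbers $f_j$, $j\notin B_0$, with multiplicities $\alpha_j$, as $a_1,\ldots,a_m$. Then
\[
 c_1c_2-c_3\ =\ \sum_{k\ne l}a_ka_l^2\ >\ 0 ,
\]
so $G=0$, a contradiction. Thus $H$ is flat on $\P(B_0)$.

By (\ref{claim}) and Lemma~\ref{two}, $H$ is flat on $\P(B_0\cup B)$ for every other level set $B$ of $f$. In particular it is flat on $\P(B)$. A second application shows that it is flat on $\P(B\cup B')$ for any two level sets. Hence $H$ is flat on $\P(A)$ whenever $f$ takes at most two values on $A$. By (\ref{claim}), Lemma~\ref{three} and induction on $|A|$, it is flat on $\P(A)$ for every $A$. Taking $A=S$ gives $H=0$. \hfill$\square$

\medskip
The hypothesis cannot be restricted to laws with at most $k$ atoms, for any fixed $k$. Indeed, adding $p(A_0)p(A_1)\cdots p(A_k)$ to a linear functional, with the $A_a$ disjoint, changes nothing at such laws. Nor can equality of the two variances be weakened to either inequality: in (\ref{twopoint}), $g'=1+w$ makes $J\ge0$ everywhere and $g'=1/(1+w)$ makes $J\le0$ everywhere. We do not know whether finitely many derivatives suffice when $|S|\ge3$.

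\section{Unique continuation}
\label{uc}

The right side of (\ref{admissible}) contains all second derivatives of $G$, while $L_c$ differentiates in at most three directions. As in Nash--Moser arguments, this loss can be absorbed because the right side is quadratic.

We use an interpolation inequality of Gagliardo--Nirenberg type [Nir59]. Suppose that each point of $\Omega\subset\RR^d$ is the vertex of a congruent copy, contained in $\Omega$, of a fixed bounded solid cone. If all derivatives of $g$, including $g$ itself, are bounded on $\Omega$, then
\begin{equation}\label{GN}
 \sup_\Omega|g|_2\ \le\ C\,\|g\|_{L^r(\Omega)}^{1-\delta}\qquad(r=2\hbox{ or }\infty,\quad0<\delta<1).
\end{equation}
Here $C$ depends only on the cone, $\delta$, and the bounds on the derivatives. To see this, compare $g$ with its Taylor polynomial on the cone shrunk by a factor $\eta\le1$. This gives $|g|_2\le C_N\eta^{-2}(\eta^{-d/r}\|g\|_{L^r}+\eta^N)$ for every $N$, and one optimizes over $\eta$.

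\medskip
\noindent{\bf Proof of Lemma~\ref{two}}:\qquad Let $f=b$ on $B$ and $f=b'$ on $B'=A\setminus B$, and let $\gamma$ be the degree of $G$. Write points of $\P(A)$ as $(1-s)q+sq'$ with $q\in\P(B)$ and $q'\in\P(B')$. Put $\vartheta=s(1-s)\partial_s$. On functions of degree $\gamma$, restricted to $\P(A)$,
\[
 D_k\ =\ b^k\gamma+(b'^k-b^k)(\vartheta+\gamma s),\qquad\mu\ =\ b+(b'-b)s .
\]
Consequently
\begin{equation}\label{ode}
 L_c\ =\ (b'-b)^3(1-2s)\,\vartheta^2+a_1(s)\,\vartheta+a_0(s)
\end{equation}
for certain polynomials $a_0$ and $a_1$.

Let $s_0$ be the largest number in $[0,1]$ such that $G=0$ wherever $s\le s_0$, and suppose $s_0<1$. Then $G$ is flat on $\{s=s_0\}$. Substitute $s=s_0+e^{-t}$, with $t$ large, and call the resulting function $g(t,q,q')$. Every derivative of $g$ is $O(e^{-Nt})$ for all $N$, and $|G|_2\le Ce^{2t}|g|_2$.

If $s_0=0$, then $\vartheta=-(1-s)\partial_t$. If $s_0>0$, multiply (\ref{ode}) by $e^{-2t}/(1-2s)$, noting that $e^{-t}/(1-2s)$ is bounded for large $t$ even when $s_0=1/2$. In either case (\ref{admissible}) yields
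\[
 |\partial_t^2g|\ \le\ C\big(|g|+|\partial_tg|\big)+Ce^{4t}|g|_2^2 .
\]
Let $M(t)$ be the supremum of $|g|$ on $[t,\infty)\times\P(B)\times\P(B')$. By (\ref{GN}), $|g|_2\le CM(t)^{7/8}$ on this set, with $C$ independent of $t$. Apply Gronwall's inequality backwards from $+\infty$, where the initial term vanishes because of the rapid decay. We get
\[
 M(t)\ \le\ C\int_t^\infty e^{Kr}M(r)^{7/4}dr
 \ \le\ CM(t)^{3/2}\int_t^\infty e^{Kr}M(r)^{1/4}dr\ \le\ CM(t)^{3/2}.
\]
Since $M(t)\rightarrow0$, it follows that $M(t)=0$ for large $t$. This contradicts the choice of $s_0$. \hfill$\square$

\medskip
\noindent{\bf Proof of Lemma~\ref{three}}:\qquad We first prove a Carleman estimate for $L_c$, by the classical method of splitting a conjugated operator into symmetric and antisymmetric parts [H\"or85, Chapter 28]. Then we combine it with (\ref{GN}).

{\it Coordinates.} Put $p_i=e^{\theta_i}$ and $Z=\sum p_i$. Functions that are homogeneous of degree zero are functions on the Euclidean space $\Theta=\RR^A/\RR(1,\ldots,1)$. On $\Theta$ the $D_k$ are constant vector fields. All integrals below are with respect to Lebesgue measure on $\Theta$. Set
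\[
 \mu_k=Z^{-1}\sum_if_i^kp_i,\qquad V=\mu_2-\mu^2,\qquad X=D_1,\qquad Y=D_2-2\mu D_1 ,
\]
so that $\mu_1=\mu$. We have
\[
 X\mu=V,\qquad[X,Y]=-2VX .
\]
The operator $XY=D_1D_2-2D_1\circ\mu\circ D_1$ is symmetric. Therefore, for rapidly decreasing $v$,
\begin{equation}\label{form}
 2\int(XYv)\,z\ =\ -\int\big(Xv\,Yz+Yv\,Xz\big).
\end{equation}

The derivative $D_k\mu_j=\mu_{j+k}-\mu_j\mu_k$ is the covariance of $f^j$ and $f^k$. It is $O(V)$, since these are Lipschitz functions of $f$. By the chain rule,
\begin{equation}\label{OV}
 \hbox{if $a$ is a polynomial in the $\mu_j$, then so is $D_ka$, and }|D_ka|\le CV .
\end{equation}

{\it The conjugated operator.} Let $\gamma$ be the degree of $G$. Since $1,f,f^2$ are linearly independent on $A$, we can choose $\lambda,\nu\in\RR^A$ whose inner products with $1,f,f^2$ are $0,0,1$ and $\gamma+3,-c_1,-c_2$, respectively. Then $t=\lambda\cdot\theta$ is a nonzero linear function on $\Theta$. For $\tau\ge1$ set
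\[
 v\ =\ e^{\tau t}\omega\,G,\qquad\omega\ =\ Z^3e^{-\nu\cdot\theta}.
\]
Let $g=G(p/Z)$. Both $v$ and $g$ are functions on $\Theta$. The smallest of the $p_i/Z$ lies between $C^{-1}e^{-K|\theta|}$ and $e^{-|\theta|/K}$. So flatness of $G$ on the boundary implies that $g$, $v$ and all their derivatives are $O(e^{-N|\theta|})$ for every $N$. This justifies the integrations by parts below.

Conjugation by $e^{\tau t}\omega$ turns the three operators $D_k+c_k$ into
\[
 D_1-3\mu,\qquad D_2-\tau-3\mu_2,\qquad D_3+\kappa-3\mu_3 ,
\]
where $\kappa$ is a constant depending on $\tau$. Substituting these in $L_c$ and expanding, we find that $e^{\tau t}\omega L_cG=Pv$, where
\begin{eqnarray*}
 P&=&XY+U+\tau\mu+12\mu\mu_2-24\mu^3-\kappa,\\
 U&=&-\tau X-\mu Y-D_3+aX,\qquad\qquad a\ =\ 8\mu^2-\mu_2 .
\end{eqnarray*}
The antisymmetric and symmetric parts of $P$ are
\[
 P_-=U+\tfrac12\dv U,\qquad P_+=XY+\tau\mu+b-\kappa ,
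\]
where $b=12\mu\mu_2-24\mu^3-\frac12\dv U$. Both $\dv U$ and $b$ are polynomials in the $\mu_j$ that do not depend on $\tau$. In what follows, all constants are independent of $\tau$.

{\it The estimate.} We have $\int(Pv)^2\ge2\int P_+v\,P_-v$. By (\ref{OV}), the zero-order part of $P_+$ contributes
\begin{equation}\label{zero}
 2\int(\tau\mu+b-\kappa)\,v\,P_-v\ =\ -\int U(\tau\mu+b)\,v^2\ \ge\ (\tau^2-C\tau)\int Vv^2 .
\end{equation}
For the other part, take $z=Uv$ and $z=\frac12(\dv U)v$ in (\ref{form}) and integrate by parts:
\begin{eqnarray*}
 2\int(XYv)\,Uv&=&\int\big\{Xv\,[U,Y]v+Yv\,[U,X]v+(\dv U)\,Xv\,Yv\big\},\\
 \int(XYv)(\dv U)\,v&=&\int\big\{\tfrac12(XY\dv U)\,v^2-(\dv U)\,Xv\,Yv\big\}.
\end{eqnarray*}
The commutators are
\begin{eqnarray*}
 [U,Y]&=&2\tau VX+(2D_3\mu-2aV-Ya)\,X+(Y\mu)\,Y,\\{}
 [U,X]&=&VY-(2\mu V+Xa)\,X .
\end{eqnarray*}
Adding the two identities and using (\ref{OV}), we obtain
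\[
 2\int(XYv)\,P_-v\ \ge\ \int V\big\{(2\tau-C)(Xv)^2-C|Xv||Yv|+(Yv)^2-Cv^2\big\}.
\]
For large $\tau$ the quadratic form in $(Xv,Yv)$ is nonnegative. Together with (\ref{zero}), this shows that $\int(Pv)^2\ge\int Vv^2$ for all large $\tau$.

On $\P(A)$ the functions $\omega$, $1/\omega$ and $1/V$ are at most $Ce^{K|\theta|}$, and $|G|_2\le Ce^{K|\theta|}|g|_2$. Hence (\ref{admissible}) gives, for all large $\tau$,
\begin{equation}\label{carleman}
 \int e^{2\tau t-K|\theta|}g^2\ \le\ C\int e^{2\tau t+K|\theta|}\,|g|_2^4 .
\end{equation}

{\it Absorbing the right side.} Let $M(r)$ be the supremum of $|g|_2$ on the half-space $\{t\ge r\}$. This function is bounded, continuous and nonincreasing, and it decays faster than any exponential as $r\rightarrow+\infty$. Since $e^{K|\theta|}|g|_2$ is integrable, the right side of (\ref{carleman}) is at most $C\sup_re^{2\tau r}M(r)^3$. Since $e^{9K|\theta|}g^2$ is integrable, (\ref{GN}) and H\"older's inequality give
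\[
 M(r)\ \le\ C\Big(\int_{t\ge r}g^2\Big)^{4/9}\ \le\ C\Big(\int_{t\ge r}e^{-K|\theta|}g^2\Big)^{2/5}
\]
uniformly in $r$. So there is a constant $C_0$ such that, for all large $\tau$,
\[
 \Lambda(\tau)\ :=\ \sup_re^{2\tau r}M(r)^{5/2}\ \le\ C_0\sup_re^{2\tau r}M(r)^3\ <\ \infty .
\]
If $g\not\equiv0$, choose $r_0$ with $0<M(r_0)\le(2C_0)^{-2}$. Splitting the last supremum at $r_0$ gives
\[
 \Lambda(\tau)\ \le\ \max\big\{\tfrac12\Lambda(\tau),\ Ce^{2\tau r_0}\big\},
\]
so $\Lambda(\tau)\le Ce^{2\tau r_0}$. Letting $\tau\rightarrow\infty$ shows that $M(r)=0$ for all $r>r_0$. This contradicts the continuity of $M$ at $r_0$. \hfill$\square$

\section{Functions of the mean}
\label{means}

Correlations and regression coefficients are undefined at point masses, so Proposition~\ref{main} does not apply to them. Like the functionals (\ref{examples}), they have the form $T(p)=g(\EE_pF)$. We show that the exceptions (\ref{examples}) depend on the presence of a categorical variable: if $F$ is continuous and $\X$ is connected, there are not even local exceptions. We may assume that $1,F_1,\ldots,F_d$ are linearly independent.

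\begin{proposition}\label{local}
Let $\X$ be a connected topological space and let $F$ be continuous. Suppose that $p_0$ charges every nonempty open set, that $\EE_{p_0}|F|^4<\infty$, and that $g$ is $C^2$ near $\EE_{p_0}F$. If the Shao--Tu formula holds at all laws $(1+\eta)p_0$ with $\|\eta\|_\infty$ sufficiently small, then $g$ is affine near $\EE_{p_0}F$.
\end{proposition}

\noindent{\bf Proof}:\qquad Fix a small $\varepsilon>0$ and consider only laws with $\|\eta\|_\infty<\varepsilon$. Their means fill an open convex neighborhood of $\EE_{p_0}F$. Suppose that $\nabla^2g$ does not vanish identically there. Among the open balls $O$ in this neighborhood on which $\nabla^2g$ is nowhere zero, choose one for which
\[
 W\ =\ \hbox{span}\{\nabla g(m):m\in O\}
\]
has least dimension. Then the gradients over any nonempty open subset of $O$ span $W$. On $O$, the function $g$ depends only on the projection of $m$ on $W$. Let $\F=\{c+w\cdot F:c\in\RR,\ w\in W\}$, and let $\F^k$ be the span of the $k$-fold products of members of $\F$. We claim that $m\in O$ can be chosen so that $\phi=(F-m)\cdot\nabla g(m)$ has the following property:
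\begin{equation}\label{degree}
 \hbox{if $r\in\F$ and $\phi^kr\in\F^k$ for some $k\ge1$, then $r$ is constant.}
\end{equation}

For polynomial $F$ this comes from comparing degrees. In general we use orders of poles instead. Let $R$ be the real algebra generated by $\F$. For each of its finitely many minimal primes $\mathfrak p$, take the normalization of a projective closure of $\hbox{Spec}(R/\mathfrak p)$. The orders of pole along the prime divisors at infinity give finitely many maps $d_j:R\longrightarrow\mathbb Z\cup\{-\infty\}$. They vanish on nonzero constants and satisfy
\[
 d_j(rr')=d_j(r)+d_j(r'),\qquad d_j(r+r')\le\max\{d_j(r),d_j(r')\}.
\]
A rational function without poles on a normal projective variety is algebraic over the ground field [Har77, II.6.3A and II.5.19], and $R$ has no nilpotents. So if $d_j(r)\le0$ for all $j$, then $r$ satisfies a nonzero real polynomial. It then takes finitely many values, and is constant because $\X$ is connected.

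Let $N_j$ be the maximum of $d_j$ on $\F$. If $N_j>0$, then $\{w\in W:d_j(w\cdot F)<N_j\}$ is a proper subspace of $W$, and its preimage under $\nabla g$ is closed and nowhere dense in $O$. Choose $m$ outside these finitely many preimages. Then $d_j(\phi)=N_j$ whenever $N_j>0$. For $r$ as in (\ref{degree}) and any such $j$, we get $kN_j+d_j(r)\le kN_j$. For the other $j$, $d_j(r)\le0$ automatically. This proves (\ref{degree}).

Now let $p$ be any of our laws with $\EE_pF\in O\cap(m+W^\perp)$. Then $\phi_p=\phi$ and
\[
 u_p\ =\ (F-m)\cdot\nabla^2g(m)\,\EE_p[\phi F]\ \in\ \F .
\]
Add to $p$ a measure $\zeta p_0$, where $\zeta$ is bounded, small, and orthogonal to $\F^2$ under $p_0$. This leaves $\phi_p$, $u_p$ and $\EE_pu_p^2$ unchanged, so it changes $J$ by $\EE_{p_0}[\zeta\phi^2u_p]$. That quantity must vanish for all such $\zeta$. By duality $\phi^2u_p$ agrees with a member of $\F^2$ almost everywhere, and by continuity everywhere. By (\ref{degree}), $u_p$ is constant, and hence zero.

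Thus $\EE_p[\phi r]=0$ for all these $p$, whenever $r=w\cdot F$ with $w$ in the range of $\nabla^2g(m)$. Perturb $p$ again, this time with $\zeta$ orthogonal only to $\F$. The same argument shows that $\phi r\in\F$. By (\ref{degree}), $r$ is constant, so $w=0$. Hence $\nabla^2g(m)=0$, a contradiction. \hfill$\square$

\medskip
Since $J$ is continuous in $\eta$, it follows that for variances, ratios of means, correlations and least squares coefficients on Euclidean space, the formula fails on an open dense set of the laws $(1+\eta)p_0$ near any such $p_0$.

\section{Trimmed L-statistics}
\label{trim}

Let $T(p)=\int_0^1P^{-1}(s)\ell(s)ds$, where $P^{-1}$ is the quantile function of $p$. Suppose that $\ell$ has compact support in $(0,1)$ and that $\ell'$ is H\"older continuous of order greater than $1/2$. For $p$ without atoms, Proposition~3 of [Got01] states that $n^{1/2}(v_{jack}-\sigma^2)$ converges in law to $Y+Z$. After the substitution $s=P(y)$, these variables are
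\begin{eqnarray*}
 Y&=&\iint\ell(s)\ell(t)\big\{\beta(s\wedge t)-s\beta(t)-t\beta(s)\big\}\,dP^{-1}(s)\,dP^{-1}(t),\\
 Z&=&2\iint\ell'(s)\ell(t)\,(s\wedge t-st)\,\beta(s)\,dP^{-1}(s)\,dP^{-1}(t),
\end{eqnarray*}
where $\beta$ is a standard Brownian bridge. Moreover $\Var Y=\Var\phi_p^2$. No choice of weight function rescues the formula, even near a single distribution.

\begin{proposition}
If $\ell\not\equiv0$, there is a law $p_1$ without atoms that has the following property. For any $p_0$ without atoms, the Shao--Tu formula holds for at most four of the laws with quantile functions $(1-r)P_0^{-1}+rP_1^{-1}$, $0\le r\le1$.
\end{proposition}

\noindent{\bf Proof}:\qquad The difference $\Var(Y+Z)-\Var Y$ is the integral of a continuous, compactly supported kernel on $(0,1)^4$ against the fourth power of the measure $dP^{-1}$. At $(s,s,s,s)$ the kernel equals $4w^2\ell^2\ell'(w\ell)'$, where $w=s(1-s)$. By Lemma~\ref{edge} with $g'=\ell$, this is nonzero for some $s$. Choose $dP_1^{-1}$ to be a probability measure with a positive density, so concentrated near $s$ that the integral is nonzero. The interpolating quantile functions are strictly increasing, so their laws have no atoms. Along them the difference is a polynomial in $r$ of degree at most four, and it does not vanish at $r=1$. \hfill$\square$

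\section{References}

\noindent[Ber84]\quad R. Beran. Jackknife approximations to bootstrap estimates. {\it The Annals of Statistics} 12: 101--118, 1984.

\smallskip\noindent[GS79]\quad J. C. Gardiner and P. K. Sen. Asymptotic normality of a variance estimator of a linear combination of a function of order statistics. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 50: 205--221, 1979.

\smallskip\noindent[Got01]\quad A. D. Gottlieb. Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002, 2001.

\smallskip\noindent[Got03]\quad A. D. Gottlieb. Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363, 2003.

\smallskip\noindent[Har77]\quad R. Hartshorne. {\it Algebraic Geometry}. Springer-Verlag, New York, 1977.

\smallskip\noindent[H\"or85]\quad L. H\"ormander. {\it The Analysis of Linear Partial Differential Operators IV}. Springer-Verlag, Berlin, 1985.

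\smallskip\noindent[Nir59]\quad L. Nirenberg. On elliptic partial differential equations. {\it Annali della Scuola Normale Superiore di Pisa} 13: 115--162, 1959.

\smallskip\noindent[OPP17]\quad M. Overgaard, E. T. Parner and J. Pedersen. Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. {\it The Annals of Statistics} 45: 1988--2015, 2017.

\smallskip\noindent[ST95]\quad J. Shao and D. Tu. {\it The Jackknife and Bootstrap}. Springer-Verlag, New York, 1995.

\smallskip\noindent[Tuk58]\quad J. W. Tukey. Bias and confidence in not-quite large samples (abstract). {\it The Annals of Mathematical Statistics} 29: 614, 1958.

\end{document}
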